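\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\jet}{\operatorname{jet}}

\begin{document}

\title{On the finite-state conversion of normal sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Given two irreducible Markov measures of positive entropy, with arbitrary
  real parameters, we determine whether a finite transducer can map the
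  normal sequences of the first to normal sequences of the second, and we
  compute the supremum of the possible rates.  A conversion exists exactly
  when the transition probabilities of the target are subtraction-free
  expressions in those of the source.  The rate is then limited by the
  entropy, by the relative entropy of the source to each of its positive
  specializations, by the tropical analogues of these relative entropies,
  and by nothing else.  For algebraic parameters, the specializations are
  Galois conjugates.  The theorem also covers irreducible aperiodic sofic
  shifts of positive entropies $\log\lambda$ and $\log\lambda'$: a
  conversion from the first to the second exists if and only if
  $\lambda' \in \Rat(\lambda)$, and the supremum of the rates is then the
  ratio of the entropies.
\end{abstract}

\section{Introduction}

This paper is about finite state machines which carry normality from one
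shift, or one measure, to another.  \'Alvarez and Carton
\cite{AlvarezCarton} proved that the normal sequences of a shift of finite
type are those that no transducer compresses inside the shift.  Their proof
uses a classical coding of a shift~$X$ into a shift~$Y$ which writes about
$h(X)/h(Y)$ symbols per symbol read.  This coding is slightly redundant, and
the image of a normal sequence is in general not normal.  We ask when the
image can be made exactly normal, and how many symbols can then be written
per symbol read.

Within a single shift, the action of automata on normal sequences is well
understood.  Selection by an automaton preserves normality in the full
shift \cite{Agafonov,SchnorrStimm} and, under a compatibility condition, in
shifts of finite type \cite{CartonAgafonov}.  It can be decided whether a
given transducer preserves Borel normality \cite{CartonOrduna,CartonUnamb}.
Changing the measure is a problem of exact simulation.  Fair bits can be
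extracted from a coin or from a Markov chain, at any rate below the entropy
\cite{vonNeumann,Elias,Blum}.  With unbounded memory, any coin simulates any
other at any rate below the ratio of the entropies
\cite{KnuthYao,HanHoshi}.  Finite memory suffices for this in several cases
where the target is rational \cite{KozenSoloviev}.  Mossel and Peres
\cite{MosselPeres} showed that an automaton can turn a coin of unknown
bias~$p$ into a coin of bias~$f(p) \in (0,1)$ if and only if $f$ is a
rational function over~$\Rat$ mapping $(0,1)$ into itself.  They did not
determine the best rate.

We solve both the existence problem and the rate problem for all irreducible
Markov measures of positive entropy, and for a larger class which contains
the Parry measures of irreducible sofic shifts of positive entropy.  The
existence criterion is in the spirit of~\cite{MosselPeres}: the
probabilities of the target must lie in the semifield generated by those of
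the source.  For aperiodic shifts it becomes an inclusion of number fields.
For instance, normal sequences of the golden mean shift can be converted
into normal binary sequences, but not the other way round.

The main contribution is the formula for the rate.  A finite machine sees
the probabilities of its source only through the algebraic relations between
them.  It therefore also works for every positive solution of these
relations, and it cannot make two solutions easier to tell apart than they
were.  This gives a family of upper bounds besides the entropy bound.  We
prove that the least of all these bounds is the supremum of the rates.  As
an illustration, consider the conversion of a coin of bias~$p$ into a coin
of bias~$p^2$.  The supremum is the ratio of the entropies when $p$ is
rational.  It is $1/(1+p)$ when $p$ is transcendental.  When
$p = (5+\sqrt5)/10$, it is a third quantity, determined by the Galois
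conjugate of~$p$.

Several ideas come from earlier work.  The bound by relative entropy is of
the kind introduced by Wald \cite{Wald}, and its infinitesimal form, the
Cram\'er--Rao bound, has been applied to the simulation of coins
\cite{Mendo}.  Bernstein polynomials are a standard tool for exact
simulation \cite{KeaneOBrien,MosselPeres,NacuPeres}.  Real and tropical
morphisms of semifields play a similar role in the work of Fritz
\cite{Fritz} and in the comparison of finite statistical experiments with
fixed sample sizes \cite{MPST,FFHT}, where R\'enyi divergences govern the
rate.  We also use the Gaussian approximation of likelihood ratios of Le~Cam
\cite{LeCam}.  To our knowledge, the rate formula and the construction which
reaches it are new, even for coins.

Section~\ref{sec:prelim} fixes the definitions.  Section~\ref{sec:semifield}
contains the algebra, and Section~\ref{sec:sampling} shows how an automaton
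samples a distribution.  Section~\ref{sec:main} gives the theorem, its
consequences and its proof.

\section{Preliminaries} \label{sec:prelim}

\subsection{Notation}

The prefix of length~$n$ of a sequence~$x$ is written $x[1..n]$, and $|w|_u$
is the number of occurrences of the word~$u$ in the word~$w$.  The symbol
$\log$ denotes the binary logarithm and $\ln$ the natural one.  For vectors
$p = (p_e)$ and $k = (k_e)$, we set $p^k = \prod_e p_e^{k_e}$.  The norm of
a vector is the largest absolute value of its entries.

\subsection{Sources and shifts}

\begin{definition}
  A \emph{source} is a finite strongly connected graph in which each
  edge~$e$ has a label in an alphabet~$A$ and a probability $p_e > 0$, with
  the following properties.  The edges leaving a vertex have distinct labels
  and their probabilities sum to~$1$.  Some edge has probability less
  than~$1$.  Some word is \emph{synchronizing}: it labels a path, and all
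  the paths that it labels end at the same vertex.
\end{definition}

Let $\mu_i(w)$ be the product of the probabilities along the path labelled
by~$w$ from the vertex~$i$, or $0$ if there is no such path.  With $\pi$ the
stationary distribution, the measure of the source is
$\mu(w) = \sum_i \pi_i\mu_i(w)$.  We use the letter~$\mu$ for the source as
well.  The \emph{frequency} of an edge~$e$ leaving~$i$ is
$\bar p_e = \pi_ip_e$, and the \emph{entropy} of the source is
\begin{displaymath}
  h(\mu) = -\sum_e \bar p_e \log p_e > 0 .
\end{displaymath}
Each vertex is the end of some synchronizing word~$w$.  Hence each~$p_e$ is
a quotient $\mu(wa)/\mu(w)$.  For a second source~$\nu$, the probabilities
and frequencies of the edges are written $q_e$ and~$\bar q_e$.

A Bernoulli measure of positive entropy is a source with one vertex.  An
irreducible Markov measure of positive entropy is a source whose vertex is
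the last symbol read.  An irreducible sofic shift~$X$ has a minimal
deterministic presentation, which is strongly connected and has a
synchronizing word \cite[Section~3.3]{LindMarcus}.  The shift is
\emph{aperiodic} if the lengths of the cycles of this graph have greatest
common divisor~$1$.  Let $\lambda_X$ be the Perron eigenvalue of the graph,
so that $h(X) = \log\lambda_X$, and let $(r_i)$ be a positive right
eigenvector.  If $h(X) > 0$, giving the probability $r_j/(\lambda_Xr_i)$ to
each edge from $i$ to~$j$ defines a source of entropy~$h(X)$.  Its measure
is the \emph{Parry measure}~$\mu^X$.

\subsection{Normality}

A sequence~$x$ is \emph{$\mu$-normal} if all its blocks have positive
measure and $|x[1..n]|_w/n$ tends to~$\mu(w)$ for each word~$w$.  Almost
every sequence is $\mu$-normal.  When $\mu = \mu^X$, we say that $x$ is
\emph{normal in~$X$}.

After its first synchronizing word, a $\mu$-normal sequence follows a well
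defined path.  Each edge~$e$ has frequency~$\bar p_e$ in this path.  Indeed,
an edge is determined by its label and the preceding $\ell$ symbols whenever
these contain a synchronizing word, and the measure of the other words of
length~$\ell$ tends to~$0$.

\subsection{Transducers}

We use the transducers of~\cite{AlvarezCarton}.  A \emph{transducer}~$\T$
has finitely many states and transitions, and each transition reads one
symbol and writes a word, which may be empty.  An infinite run is
\emph{final} if it visits final states infinitely often, and
\emph{accepting} if it also starts in an initial state.  Each input has at
most one accepting run.  The word written by the first $n$ transitions of
this run is denoted by $\T(x[1..n])$.  The transducer is
\emph{deterministic} if it has one initial state, at most one transition for
each state and input symbol, and only final states.

\begin{definition}
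  A transducer~$\T$ \emph{converts $\mu$ into~$\nu$} if each $\mu$-normal
  sequence has an accepting run whose output is $\nu$-normal.  Its
  \emph{rate} is the infimum, over the $\mu$-normal sequences~$x$, of
  \begin{displaymath}
    \liminf_{n\to\infty} \frac{|\T(x[1..n])|}{n}.
  \end{displaymath}
\end{definition}

The transducer is not required to be one-to-one.

\section{The semifield of a source} \label{sec:semifield}

We fix a source~$\mu$.  Its \emph{semifield} $S = S(\mu)$ is the smallest
set of positive reals which contains the~$p_e$ and is closed under addition,
multiplication and division.  Its elements are the quotients of two non-zero
polynomials in the~$p_e$ with non-negative integer coefficients.  We write
$a \preceq b$ if $b - a \in S \cup \{0\}$.  An element~$s$ is \emph{bounded}
if $s \preceq C$ for some integer~$C$.  We set $P = \prod_e p_e$ and note
that $P \preceq p_e \preceq 1$.  By induction on the construction of
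$s \in S$, there is an integer~$n$ such that both $P^ns$ and $P^n/s$ are
bounded.

\begin{lemma} \label{lem:chain}
  Consider a finite Markov chain, possibly with parallel transitions, whose
  transitions have probabilities in~$S$.  The stationary probabilities of
  each closed class belong to~$S$.  From each state, the probability of each
  $\omega$-regular set of trajectories belongs to $S \cup \{0\}$.
\end{lemma}
\begin{proof}
  The Markov chain tree theorem and its version for forests express
  stationary and absorption probabilities as quotients of sums of products
  of transition probabilities \cite[Chapter~6, Section~3]{FreidlinWentzell}.
  An $\omega$-regular set is recognized by a deterministic Muller automaton
  \cite{PerrinPin}.  Its probability is that of absorption in certain closed
  classes of the product of the chain with this automaton.
\end{proof}

It follows that $S$ is also generated by the positive values~$\mu(w)$.  It
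thus depends only on the measure.

\begin{definition}
  A \emph{specialization} is a map $\tau : S \to \Real_{>0}$ which preserves
  sums and products.  A \emph{valuation} is a map $v : S \to \Real$ such
  that $v(ab) = v(a)+v(b)$ and $v(a+b) = \min(v(a),v(b))$.  For a
  source~$\nu$ whose probabilities~$q_e$ lie in~$S$, we set
  \begin{displaymath}
    D_\tau(\nu) = \sum_e \bar q_e \log\frac{q_e}{\tau(q_e)}
    \qquad\text{and}\qquad
    D_v(\nu) = \sum_e \bar q_e\, v(q_e).
  \end{displaymath}
\end{definition}

To give a specialization is to give positive numbers $\tau(p_e)$ which
satisfy all the polynomial relations over~$\Rat$ that the~$p_e$ satisfy.
The numbers $\tau(q_e)$ define a source~$\tau\nu$, and $D_\tau(\nu) \ge 0$
is the relative entropy rate of~$\nu$ with respect to~$\tau\nu$.  Valuations
are the tropical counterpart of specializations.  They vanish on the
positive rationals, and $a \preceq b$ implies $v(a) \ge v(b)$.  Hence
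$D_v(\nu) \ge 0$.

Let $\Delta(\tau) = \max_e |\ln(\tau(p_e)/p_e)|$.  The above descriptions of
the elements of~$S$ show that, for each $s \in S$, there is a constant~$C_s$
such that
\begin{equation} \label{eq:lip}
  |\ln(\tau(s)/s)| \le C_s\Delta(\tau)
  \qquad\text{and}\qquad
  |v(s)| \le C_s v(P)
\end{equation}
for all $\tau$ and~$v$.  In particular $v(P) > 0$ unless $v = 0$.  If
$\ell_e = \ln(\tau(p_e)/p_e)$, then $\sum_e \bar p_e\exp(\ell_e) = 1$, so
that $D_\tau(\mu)\ln 2 = \sum_e \bar p_e(\exp(\ell_e)-1-\ell_e)$.  There is
therefore a constant $c > 0$ such that, for all~$\tau$,
\begin{equation} \label{eq:coercive}
  D_\tau(\mu) \ge c\min\bigl(\Delta(\tau),\Delta(\tau)^2\bigr).
\end{equation}

Valuations detect the bounded elements.  The next lemma is a standard fact
about lattice-ordered groups; compare with~\cite{Fritz}.

\begin{lemma} \label{lem:bounded}
  If $s \in S$ satisfies $v(s) > 0$ for every non-zero valuation~$v$, then
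  $s$ is bounded.
\end{lemma}
\begin{proof}
  Say that $a$ is below~$b$ if $a/b$ is bounded.  The quotient of the
  multiplicative group~$S$ by the associated equivalence is a
  lattice-ordered abelian group, in which $a+b$ is the join of $a$ and~$b$.
  Such a group embeds, with its lattice operations, in a product of totally
  ordered abelian groups \cite[Chapter~V]{Fuchs}.  If $s$ is not bounded,
  there is thus a map~$\phi$ from~$S$ to a totally ordered abelian group,
  turning products into sums and sums into maxima, with $\phi(s) > 0$.  Each
  $|\phi(a)|$ is at most a multiple of $g = \phi(1/P)$, and so $g > 0$.
  Then $v(a) = -\inf\{k/n : n \ge 1,\ n\phi(a) \le kg\}$ is a valuation with
  $v(P) = 1$ and $v(s) \le 0$.
\end{proof}

We now describe the specializations close to the identity.  Fix a
transcendence basis of the field generated by the~$p_e$, chosen among
the~$p_e$, and let $d \ge 0$ be its size.  Let $\xi \in S^r$ be a tuple
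which has, for each edge~$e$, a coordinate equal to a rational multiple
of~$p_e$.  Let $I(\xi)$ be the ideal of rational polynomials vanishing
at~$\xi$, and let $V(\xi) \subseteq \Real^r$ be its set of zeros.

\begin{lemma} \label{lem:chart}
  The following statements hold.
  \begin{enumerate}[label=(\arabic*),itemsep=0cm]
  \item The points of~$V(\xi)$ whose coordinates attached to the edges are
    positive are exactly the points $\tau(\xi)$, where $\tau$ is a
    specialization.
  \item There is a tuple~$g$ of $r-d$ elements of~$I(\xi)$, with independent
    gradients at~$\xi$, whose set of zeros coincides with~$V(\xi)$
    near~$\xi$.
  \item For small $u \in \Real^d$, there is a specialization~$\tau_u$ which
    adds~$u$ to the transcendence basis, such that $\tau_0$ is the identity
    and each $\tau_u(s)$ is analytic in~$u$.  Each specialization~$\tau$
    with $\Delta(\tau)$ small enough is some~$\tau_u$ with
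    $|u| = O(\Delta(\tau))$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  A point as in~(1) gives positive values to the~$p_e$ which satisfy all
  their relations, hence a specialization~$\tau$.  Each coordinate satisfies
  a relation $b(p)\xi_n = a(p)$, where $a$ and~$b$ have non-negative
  coefficients.  Its value at the point is therefore $\tau(\xi_n)$.  The
  converse is clear.

  For~(2), let $t$ denote the $d$ coordinates attached to the basis.  Take
  for~$g$ the minimal polynomials over~$\Rat(t)$ of the other coordinates,
  with denominators cleared.  Their roots are simple.  Hence their gradients
  are independent, and near~$\xi$ their common zeros form an analytic graph
  over~$t$.  This graph contains $V(\xi)$ near~$\xi$.  Conversely, the
  restriction of $F \in I(\xi)$ to the graph is an analytic germ which is
  algebraic over~$\Rat(t)$.  If it is not zero, it satisfies an equation
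  over~$\Rat[t]$ with a non-zero constant term.  This term vanishes
  at~$\xi$, which contradicts algebraic independence.  Statement~(3) follows
  from (1) and~(2) applied to the tuple~$(p_e)$.
\end{proof}

The next lemma is our means of removing subtractions.  A polynomial~$F$ in
$z_1,\ldots,z_r$, of degree at most~$M$ in each variable, is a unique linear
combination of the polynomials
$\prod_n \binom{M}{k_n} z_n^{k_n}(1-z_n)^{M-k_n}$.  The coefficients are its
\emph{Bernstein coefficients of order~$M$}.  They are rational if $F$ is.
Let $\|F\|$ be the maximum of~$|F|$ on the cube $[0,1]^r$.

\begin{lemma} \label{lem:bernstein}
  If $F$ has degree at most $D \ge 1$ in each variable and $M \ge D^4$, its
  Bernstein coefficients of order~$M$ are at most $2^r\|F\|$ in absolute
  value.  If $F$ is positive on the cube, they are positive for $M$ large
  enough.
\end{lemma}
\begin{proof}
  The Bernstein operator~$B_n$ of order~$M$ in the variable~$z_n$ preserves
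  the space of such polynomials.  By Taylor's formula and Markov's
  inequality for the derivative of a polynomial,
  \begin{displaymath}
    \|B_nG - G\| \le \frac{\|\partial_n^2G\|}{8M} \le \frac{D^4}{2M}\|G\|.
  \end{displaymath}
  So $B_n$ has an inverse of norm at most~$2$, which tends to the identity
  as $M$ grows.  The Bernstein coefficients of~$F$ are the values of
  $B_1^{-1}\cdots B_r^{-1}F$ at the points~$k/M$.
\end{proof}

For algebraic probabilities, all these objects are explicit.  The
description of~$S$ below is an instance of a classical Positivstellensatz,
and we include its short proof.

\begin{proposition} \label{pro:algebraic}
  Suppose that the~$p_e$ generate a number field~$\mathbb{F}$.  The
  specializations are the restrictions of the embeddings
  $\tau : \mathbb{F} \to \Real$ for which all $\tau(p_e)$ are positive.  The
  only valuation is zero.  The semifield~$S$ consists of the
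  $s \in \mathbb{F}$ such that $\tau(s) > 0$ for all these embeddings.
\end{proposition}
\begin{proof}
  The first statement holds because $\mathbb{F} = \Rat[p]$.  The minimal
  polynomial of $s \in S$ gives an equality between positive combinations of
  two disjoint sets of powers of~$s$, which forces $v(s) = 0$.  For the last
  statement, one inclusion is clear.  For the other, let $\xi = (p_e/2)$ and
  write $s = F(\xi)$ with $F$ a rational polynomial.  The points of~$V(\xi)$
  in the cube come from embeddings with $\tau(p_e) \ge 0$, hence with
  $\tau(p_e) > 0$.  So $F$ is positive at these points.  If $\sigma$ is the
  sum of the squares of generators of~$I(\xi)$, then $F + C\sigma$ is
  positive on the cube for a large integer~$C$.  By
  Lemma~\ref{lem:bernstein}, its value~$s$ at~$\xi$ is a positive rational
  combination of products of the elements $\xi_n$ and $1-\xi_n$ of~$S$.
\end{proof}

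\section{Finite-state sampling} \label{sec:sampling}

A \emph{procedure} is a finite deterministic automaton which is given the
current vertex of the source~$\mu$, reads at least one symbol, and almost
surely halts with an outcome.  It \emph{samples} a distribution if the
outcome has this distribution for every starting vertex.  Its \emph{cost} is
the largest, over the starting vertices, of the expected number of symbols
read.  This number of symbols has exponential tails.  The outcome of such a
procedure is independent of everything that happened before the call.
Procedures may therefore be used as subroutines in any program with finite
memory.

\begin{lemma} \label{lem:basic}
  Each finite distribution with probabilities in $S \cup \{0\}$ can be
  sampled.  A distribution with rational probabilities on $J$ points can be
  sampled at cost $O(1+\log J)$, where the constant depends only on~$\mu$.
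\end{lemma}
\begin{proof}
  Waiting for the origin of~$e$ and reading one symbol gives a coin of
  bias~$p_e$.  Von Neumann's trick \cite{vonNeumann} then gives a fair coin.
  The second statement follows from the generator of Knuth and Yao
  \cite{KnuthYao}, which uses at most $2 + \log J$ fair bits on average and
  has finitely many states for rational probabilities.

  Consider the numbers $s > 0$ for which a bit equal to~$1$ with odds $s:1$
  can be sampled.  They include~$p_e$: toss a fair coin, answer~$0$ on
  heads, and on tails answer~$1$ with probability~$p_e$ and otherwise start
  again.  They are clearly closed under inversion.  Two bits with odds $s:1$
  and $s':1$ take the values $11$, $10$, $01$, $00$ with weights $ss'$, $s$,
  $s'$,~$1$.  Rejecting $10$ and~$01$ gives the odds $ss':1$, and
  rejecting~$11$ gives the odds $(s+s'):1$.  All the elements of~$S$ are
  thus obtained.  A finite distribution is sampled by testing its points one
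  after the other.
\end{proof}

We need a bound on the cost which does not depend on the size of the
coefficients.  Walks on the exponents of monomials are also used for exact
sampling in~\cite{Morina}.

\begin{lemma} \label{lem:poly}
  Fix $s = (s_1,\ldots,s_r) \in S^r$.  Let $w_1,\ldots,w_J$ be the values
  at~$s$ of polynomials of degree at most $D \ge 1$ with non-negative
  rational coefficients, not all zero.  The distribution proportional to
  $(w_1,\ldots,w_J)$ can be sampled at cost $O(D^{r+3} + \log J)$, where the
  constant depends only on $\mu$ and~$s$.
\end{lemma}
\begin{proof}
  Choose rationals~$a_n$ such that $u_n = s_n/a_n$ lies in $[1,1+1/D]$.  By
  the product construction above, a bit with odds $u_n:1$ has cost~$O(1)$.
  A random walk which starts at~$0$ and moves up with these odds reaches~$k$
  before~$-1$ with probability $u_n^k/(1+u_n+\cdots+u_n^k)$.  It reaches one
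  of them after at most $(k+1)^2$ steps on average.  Run this test for
  $k = D, D-1, \ldots, 0$ and stop at the first success.  This gives, at
  cost $O(D^3)$, an integer $k_n \in [0,D]$ with probability proportional
  to~$u_n^{k_n}$.  Each value has probability at least $1/(3D+3)$.

  Let $c_{j,k}$ be the coefficient of~$s^k$ in~$w_j$ and let
  $c_k = \sum_j c_{j,k}$.  Draw $k = (k_1,\ldots,k_r)$ as above and accept
  it with the rational probability $c_ka^k/\max_{k'}c_{k'}a^{k'}$.  After
  $O(D^r)$ trials on average, a vector~$k$ is accepted, with probability
  proportional to $c_ks^k$.  Finally, choose~$j$ with probability
  $c_{j,k}/c_k$.
\end{proof}

The last lemma of this section passes from random inputs to all normal
inputs.  Its proof is the block argument familiar from Agafonov's theorem.

\begin{lemma} \label{lem:transfer}
  Let $\nu$ be a source.  Suppose that, for each of its vertices~$j$, the
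  distribution~$\nu_j$ on words of length~$N$ can be sampled at cost at
  most~$m$.  Then a deterministic transducer converts $\mu$ into~$\nu$ at
  rate at least~$N/m$.
\end{lemma}
\begin{proof}
  The transducer waits for a synchronizing word of~$\mu$, and from then on
  it keeps the current vertex of~$\mu$ in its state.  It also keeps a
  vertex~$j$ of~$\nu$.  It repeatedly calls the procedure for~$j$, writes
  the outcome, and moves~$j$ along the word written.  The output is thus the
  label of a path of~$\nu$.

  Consider an accessible state after the initial wait, and let $i$ be its
  vertex of~$\mu$.  On $\mu_i$-almost every input, the output from this
  state is $\nu$-normal and is written at rate at least~$N/m$, by the law of
  large numbers for martingales.  A $\mu$-random sequence contains a
  synchronizing word, after which it has one of the laws~$\mu_i$.  So
  $\mu$-almost every sequence has the same two properties from all the
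  states, after the initial wait, from which it can be read.

  Fix a word~$u$ and $\varepsilon > 0$.  Call a word of length~$\ell$
  \emph{regular} if, from each such state from which it can be read, its
  output~$y$ satisfies $|y| \ge (N/m-\varepsilon)\ell$ and
  $\bigl||y|_u - \nu(u)|y|\bigr| \le \varepsilon\ell$.  For some
  $\ell \ge |u|/\varepsilon$, the irregular words have total measure less
  than~$\varepsilon$.  Let $x$ be $\mu$-normal and $n$ be large.  For one of
  the $\ell$ ways of cutting $x[1..n]$ into consecutive blocks of
  length~$\ell$, the proportion of irregular blocks is at
  most~$2\varepsilon$.  Sum over the blocks, and count at most $|u|$
  occurrences across each boundary.  The word $y = \T(x[1..n])$ then
  satisfies $|y| \ge (N/m - O(\varepsilon))n$ and
  $|y|_u = \nu(u)|y| + O(\varepsilon n)$, with constants depending only on
  the transducer.  Since $\varepsilon$ is arbitrary, the lemma follows.
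\end{proof}

\section{Main Result} \label{sec:main}

Let $\mu$ and~$\nu$ be sources such that $S(\nu) \subseteq S(\mu)$.  We set
\begin{displaymath}
  R^* = \min\left\{ \frac{h(\mu)}{h(\nu)},\;
        \inf_\tau \frac{D_\tau(\mu)}{D_\tau(\nu)},\;
        \inf_v \frac{D_v(\mu)}{D_v(\nu)} \right\},
\end{displaymath}
where $\tau$ and~$v$ range over the specializations and the valuations
of~$S(\mu)$ for which the denominator is not zero.  An empty infimum
is~$+\infty$.

\begin{theorem} \label{thm:main}
  Let $\mu$ and~$\nu$ be two sources.  Some transducer converts $\mu$
  into~$\nu$ if and only if $S(\nu) \subseteq S(\mu)$.  In that case, the
  supremum of the rates of these transducers is~$R^*$.  Both statements
  remain true if only deterministic transducers are allowed.
\end{theorem}

We draw two consequences before giving the proof.

\begin{corollary} \label{cor:shifts}
  Let $X$ and~$Y$ be irreducible aperiodic sofic shifts of positive entropy.
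  Some transducer maps each sequence normal in~$X$ to a sequence normal
  in~$Y$ if and only if $\lambda_Y \in \Rat(\lambda_X)$.  The supremum of
  the rates is then $h(X)/h(Y)$.
\end{corollary}
\begin{proof}
  Normalize the eigenvector $(r_i)$ so that one entry is~$1$.  Its entries
  then lie in $\Rat(\lambda_X)$.  The product of the probabilities along a
  cycle of length~$n$ is $\lambda_X^{-n}$.  By aperiodicity,
  $\lambda_X \in S(\mu^X)$, and the probabilities generate the field
  $\Rat(\lambda_X)$.  Each~$r_i$ is then in $S(\mu^X)$ as well.  For a
  specialization~$\tau$, the vector $(\tau(r_i))$ is thus a positive
  eigenvector for the eigenvalue $\tau(\lambda_X)$.  The Perron--Frobenius
  theorem gives $\tau(\lambda_X) = \lambda_X$, and $\tau$ is the identity.
  By Proposition~\ref{pro:algebraic}, $S(\mu^X)$ is the set of positive
  elements of $\Rat(\lambda_X)$, and only the entropies contribute to~$R^*$.
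  The same description holds for $S(\mu^Y)$.
\end{proof}

For Bernoulli measures on two symbols, we write $h(p)$ for the entropy and
$D(p\|t) = p\log\frac{p}{t} + (1-p)\log\frac{1-p}{1-t}$.  The existence part
of the next corollary is essentially the theorem of Mossel and Peres.

\begin{corollary} \label{cor:coins}
  Let $p,q \in (0,1)$ with $p$ transcendental.  The coin of bias~$p$ can be
  converted into the coin of bias~$q$ if and only if $q = f(p)$ for some
  $f \in \Rat(t)$ mapping $(0,1)$ into itself.  The supremum of the rates is
  then
  \begin{displaymath}
    \min\left\{ \frac{h(p)}{h(q)},\;
      \inf_{0<t<1,\ f(t) \ne q} \frac{D(p\|t)}{D(q\|f(t))} \right\}.
  \end{displaymath}
\end{corollary}
\begin{proof}
  A rational function which is positive and finite on $(0,1)$ has the form
  $t^a(1-t)^bF_1/F_2$ with $F_1$ and~$F_2$ positive on $[0,1]$.  By
  Lemma~\ref{lem:bernstein}, $S$ is the set of values at~$p$ of these
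  functions.  The specializations are the substitutions $p \mapsto t$ with
  $0<t<1$.  A valuation is determined by $v(p)$ and $v(1-p)$, whose minimum
  is~$0$.  It is thus a non-negative multiple of the order of vanishing at
  $0$ or at~$1$.  The corresponding ratios are the limits of
  $D(p\|t)/D(q\|f(t))$ at $0$ and~$1$, so they can be omitted.
\end{proof}

\begin{example}[Squaring a coin]
  Let $q = p^2$.  Reading a second symbol only when the first one is a head
  gives the rate $1/(1+p)$.  If $p$ is transcendental, this is optimal,
  since the valuation at~$1$ gives the bound $(1-p)/(1-p^2)$.  If $p$ is
  rational, then $R^* = h(p)/h(p^2)$, which is about $1.23$ for $p = 1/2$.
  If $p = (5+\sqrt5)/10$, the conjugate of~$p$ is $1-p$, and
  \begin{displaymath}
    R^* = \frac{D(p\|1-p)}{D(p^2\|(1-p)^2)} \approx 0.62,
  \end{displaymath}
  whereas $1/(1+p) \approx 0.58$ and $h(p)/h(p^2) \approx 0.85$.  This last
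  coin cannot be converted into the Parry measure of the golden mean shift,
  although the two fields are equal, because the golden mean has a negative
  conjugate.
\end{example}

\subsection{The upper bound}

The three bounds come from a single inequality in the semifield.  The Markov
chain used below is of the kind considered in
\cite{CartonOrduna,CartonUnamb}.

\begin{proposition} \label{pro:upper}
  If a transducer~$\T$ converts $\mu$ into~$\nu$, then
  $S(\nu) \subseteq S(\mu)$, and the rate of~$\T$ is at most some
  $\rho \in S(\mu)$ such that $\rho \le R^*$.
\end{proposition}
\begin{proof}
  For a vertex~$i$ and a state~$c$, let $\alpha(i,c)$ be the
  $\mu_i$-probability that the input has a final run from~$c$.  It lies in
  $S \cup \{0\}$ by Lemma~\ref{lem:chain}.  Follow a random path of~$\mu$
  together with the accepting run on its label.  Since this run is unique, a
  given beginning~$X$ ending at $(i,c)$ has probability
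  $\pi_{i_0}p(X)\alpha(i,c)$, where $i_0$ is the first vertex and $p(X)$ is
  the product of the~$p_e$ along~$X$.  We thus obtain a finite Markov chain,
  whose transitions have probabilities $p_e\alpha(i',c')/\alpha(i,c) \in S$.

  Fix a closed class which is reached with positive probability.  Let
  $\phi_t \in S$ be the stationary frequency of a transition~$t$ of this
  class, and let $n_t$ be the length of its output.  In this class the
  output is written at the rate $\rho = \sum_t \phi_tn_t$.  It is almost
  surely infinite, so $\rho > 0$ and $\rho \in S$.  The rate of~$\T$ is at
  most~$\rho$.  By the ergodic theorem, each non-empty word~$y$ satisfies
  \begin{displaymath}
    \nu(y) = \frac1\rho \sum_t \phi_t \sum_{n=1}^{n_t} H(t,n,y),
  \end{displaymath}
  where $H(t,n,y)$ is the probability that the chain started with~$t$
  writes~$y$ at position~$n$.  By Lemma~\ref{lem:chain},
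  $\nu(y) \in S \cup \{0\}$, and therefore $S(\nu) \subseteq S$.

  Now start the chain with a fixed transition~$t$ such that $n_t > 0$.  Let
  $X_N$ be the shortest beginning of the trajectory which writes at least
  $N$ symbols, and let $Y_N$ be the first $N$ of them.  If $E$ is a finite
  set of values of~$X_N$ which give $Y_N = y$, then
  $\Prob(X_N \in E) \preceq H(t,1,y)$ by Lemma~\ref{lem:chain}.  The
  quotient $\Prob(X_N = X)/p(X)$ ranges over a fixed finite subset of~$S$.
  Hence there is $\theta \in S$, independent of $N$, $y$ and~$E$, such that
  \begin{equation} \label{eq:key}
    \sum_{X \in E} p(X) \preceq \theta\,\nu(y).
  \end{equation}

  Almost surely, $|X_N|/N$ tends to $1/\rho$, the edges of~$\mu$ have
  frequencies~$\bar p_e$ in the trajectory, and the output is $\nu$-normal.
  For each map $\chi : S \to \Real$ turning products into sums, we get
  \begin{displaymath}
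    \frac{\chi(p(X_N))}{N} \to \frac1\rho\sum_e \bar p_e\chi(p_e)
    \qquad\text{and}\qquad
    \frac{\chi(\nu(Y_N))}{N} \to \sum_e \bar q_e\chi(q_e).
  \end{displaymath}
  Apply~\eqref{eq:key} with $E = \{X_N\}$.  The choice $\chi = \log$ gives
  $\rho h(\nu) \le h(\mu)$, and the choice $\chi = v$ gives
  $\rho D_v(\nu) \le D_v(\mu)$.  For a specialization~$\tau$, let
  \begin{displaymath}
    U_N = \frac{\tau(p(X_N))}{p(X_N)}\cdot\frac{\nu(Y_N)}{\tau(\nu(Y_N))}.
  \end{displaymath}
  Applying~$\tau$ to~\eqref{eq:key} and letting $E$ grow shows that
  $\Exp U_N \le C\tau(\theta)\sum_{|y|=N}\nu(y) = C\tau(\theta)$, with $C$
  independent of~$N$.  On the other hand, $(\log U_N)/N$ tends almost surely
  to $D_\tau(\nu) - D_\tau(\mu)/\rho$.  By Fatou's lemma, this limit is not
  positive.
\end{proof}

\subsection{Conversion near the true parameters}

From now on, we assume that $S(\nu) \subseteq S(\mu)$.  By
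Lemmas~\ref{lem:basic} and~\ref{lem:transfer}, a deterministic transducer
converts $\mu$ into~$\nu$ at a positive rate.  So $R^* > 0$ by
Proposition~\ref{pro:upper}, and it remains to approach this value.

We first solve a relaxed problem.  A \emph{scheme} is like a procedure, but
it reads a bounded number of symbols and it may make auxiliary random
choices with arbitrary real probabilities.  We write $\Prob_u$ and~$\Exp_u$
when the source~$\mu$ is replaced by~$\tau_u\mu$ and the auxiliary
probabilities are left unchanged.

\begin{lemma} \label{lem:local}
  Let $0 < R_1 < R^*$ and let $K \ge 1$ be an integer.  There is an
  integer~$N$ with the following property.  For all vertices $i$ of~$\mu$
  and $j$ of~$\nu$, some scheme started at~$i$ reads at most $N/R_1$ symbols
  on average under~$\Prob_0$, and outputs the label~$y$ of a path of
  length~$N$ from~$j$ with probability
  \begin{displaymath}
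    \Prob_u(y) = \tau_u(\nu_j(y))\,\bigl(1+O(|u|^{K+1})\bigr)
    \qquad\text{as } u \to 0.
  \end{displaymath}
\end{lemma}
\begin{proof}
  If $d = 0$, the scheme draws~$y$ by an auxiliary choice.  Suppose that
  $d \ge 1$.  The \emph{jet} of a function of $t \in \Real^d$ is its Taylor
  polynomial of order~$K$ at~$0$, seen as a vector of coefficients.

  \paragraph{Likelihood ratios.}
  Let $\ell_e(u) = \ln(\tau_u(p_e)/p_e)$ and
  $I_\mu = \sum_e \bar p_e\nabla\ell_e(0)\nabla\ell_e(0)^{\top}$.  This
  matrix is positive definite, since the transcendence basis is taken among
  the~$p_e$.  Define $I_\nu$ in the same way.  The identity
  $\sum_e p_e\exp(\ell_e(u)) = 1$, over the edges leaving a vertex, gives at
  $u = 0$
  \begin{displaymath}
    \sum_e p_e\nabla\ell_e = 0
    \qquad\text{and}\qquad
    \sum_e p_e\bigl(\nabla^2\ell_e+\nabla\ell_e\nabla\ell_e^{\top}\bigr) = 0.
  \end{displaymath}
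  In particular $D_{\tau_u}(\mu)\ln2 = \frac12u^{\top}I_\mu u + O(|u|^3)$,
  and likewise for~$\nu$.  By the definition of~$R^*$, the matrix
  $\Sigma = I_\mu/R^* - I_\nu$ is positive semidefinite.

  Let $x$ be a word of length~$n$ with law~$\mu_i$, where $N$ tends to
  infinity and $n/N \to c > 0$.  Set
  \begin{displaymath}
    \Lambda_x(t) = \frac{\tau_{t/\sqrt N}(\mu_i(x))}{\mu_i(x)}.
  \end{displaymath}
  The function $\ln\Lambda_x(t)$ is the sum of the $\ell_e(t/\sqrt N)$ along
  the path.  Its linear term is $t\cdot Z_x$, where $\sqrt NZ_x$ is a
  martingale with bounded increments.  So $Z_x$ has bounded moments of all
  orders, and it converges in law to the centered Gaussian of
  covariance~$cI_\mu$.  The quadratic term has bounded coefficients and
  tends in probability to $-\frac c2t^{\top}I_\mu t$.  The higher terms tend
  to~$0$.  Therefore $\jet\Lambda_x$ has bounded moments of all orders, and
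  \begin{equation} \label{eq:lan}
    \jet\Lambda_x - \jet\exp\bigl(t\cdot Z_x - \tfrac c2t^{\top}I_\mu t\bigr)
    \to 0 \quad\text{in probability.}
  \end{equation}
  The same holds, with $I_\nu$ and $c=1$, for a word~$y$ of length~$N$ with
  law~$\nu_j$.

  \paragraph{Tests with a prescribed jet.}
  We claim that there is a constant~$C$ with the following property.  Let
  $M \ge C$ be an integer and let $F$ be a polynomial of degree at most~$K$
  such that the coefficients of $F(t/\sqrt M)$ are at most $1/C$ in absolute
  value.  Then some scheme reads $M$ symbols from~$i$ and accepts with
  probability $\frac12 + F(u) + O(|u|^{K+1})$ under~$\Prob_u$.

  To see this, use the above with both $n$ and~$N$ equal to~$M$.  As $\phi$
  ranges over the functions of~$x$ with $|\phi| \le \frac12$, the jets of
  $\Exp_0[\phi(x)\Lambda_x]$ form a compact convex set.  Its support
  function sends a linear form~$\lambda$ to
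  $\frac12\Exp_0|\lambda(\jet\Lambda_x)|$.  By~\eqref{eq:lan} and the bounds
  on moments, this converges uniformly on the unit sphere to
  $\frac12\Exp|\lambda(\jet\exp(t\cdot Z-\frac12t^{\top}I_\mu t))|$, where
  $Z$ is a non-degenerate Gaussian.  The coefficient of~$t^\alpha$ in this
  jet is $Z^\alpha/\alpha!$ plus terms of lower degree in~$Z$.  These
  coefficients are linearly independent, so the limit is positive for
  $\lambda \ne 0$.  For large~$M$, the convex set thus contains a fixed ball
  around~$0$.  Choose~$\phi$ giving the jet $F(t/\sqrt M)$, and accept with
  probability $\frac12+\phi(x)$.  This proves the claim.

  \paragraph{A first scheme.}
  Let $x$ have length $n = \lceil N/R^*\rceil$, let $y$ have length~$N$, and
  let $W$ be a centered Gaussian of covariance~$\Sigma$, independent of~$y$.
  The variables $Z_x$ and $Z_y+W$ have the same limit law.  We can thus
  couple $x$ with the pair $(y,W)$ so that $Z_x - Z_y - W$ tends to~$0$ in
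  probability.  By~\eqref{eq:lan}, the jet of
  \begin{displaymath}
    \Lambda_x - \Lambda_y\exp\bigl(t\cdot W - \tfrac12t^{\top}\Sigma t\bigr)
  \end{displaymath}
  tends to~$0$ in probability, and hence in~$L^2$.  Conditioning on~$y$
  shows that the jet of $\Exp[\Lambda_x \mid y] - \Lambda_y$ tends to~$0$
  in~$L^2$.  The first scheme reads~$x$ and draws~$y$ from its conditional
  law given~$x$.  Under~$\Prob_u$, it outputs~$y$ with probability
  $\nu_j(y)\Exp[\Lambda_x(\sqrt Nu) \mid y]$.

  \paragraph{A correcting scheme.}
  Fix $0 < \eta < 1$ and set
  \begin{displaymath}
    \Gamma_y = \Lambda_y +
      \frac{1-\eta}{\eta}\bigl(\Lambda_y - \Exp[\Lambda_x \mid y]\bigr).
  \end{displaymath}
  Then $\Gamma_y(0) = 1$ and $\sum_y\nu_j(y)\Gamma_y(t) = 1$.  For $N$ large
  enough, $\Exp|\jet\Gamma_y|^2$ is bounded by a constant independent
  of~$\eta$.  The second scheme draws independent words $y$ and~$y'$ with
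  law~$\nu_j$, by auxiliary choices.  Let $F(u)$ be the jet of
  $(\Gamma_y-\Gamma_{y'})/2$ evaluated at $t = \sqrt Nu$, and let $b$ be the
  norm of this jet.  Since $F(0) = 0$, the claim applies to~$F$ with
  $M = \lceil N(1+Cb)^2\rceil$.  The scheme runs this test, and outputs~$y$
  if it accepts and $y'$ otherwise.  A given word~$y$ is output with
  probability
  \begin{displaymath}
    2\sum_{y'}\nu_j(y)\nu_j(y')\frac{1+\Gamma_y-\Gamma_{y'}}{2} + O(|u|^{K+1})
    = \nu_j(y)\Gamma_y + O(|u|^{K+1}),
  \end{displaymath}
  where the functions are evaluated at $\sqrt Nu$.  On average, the scheme
  reads at most $C'N$ symbols, with $C'$ independent of~$\eta$.

  Finally, use the first scheme with probability $1-\eta$ and the second
  with probability~$\eta$.  The word~$y$ has probability
  $\nu_j(y)\Lambda_y(\sqrt Nu) + O(|u|^{K+1})$, as required.  The average
  number of symbols read is at most $n + \eta C'N$.  This is at most $N/R_1$
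  if we choose $\eta$ small and then $N$ large.
\end{proof}

\subsection{Exact conversion}

The plan is to repeat the scheme of Lemma~\ref{lem:local} a large number~$L$
of times and to keep the result only when it is typical.  The inequalities
which define~$R^*$ ensure that no output receives much more than its share
of probability, under any specialization.  After a small correction, what
remains is a distribution over~$S$ which can be sampled at a cost polynomial
in~$L$.  The exponent does not depend on~$K$.  By taking $K$ large, we make
this remainder so rare that its cost does not matter.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By Proposition~\ref{pro:upper} and the remarks before
  Lemma~\ref{lem:local}, it remains to fix $0 < R < R^*$ and to build
  deterministic transducers with rates at least $R - o(1)$.

  \paragraph{Step 1: choice of coordinates.}
  There is $c > 0$ such that each valuation satisfies
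  \begin{displaymath}
    D_v(\mu) - RD_v(\nu) \ge (1-R/R^*)D_v(\mu) \ge 2c\,v(P).
  \end{displaymath}
  Choose $n_1 \ge 1$ such that all the $P^{n_1}/q_e$ are bounded, and let
  $E$ be the total number of edges of the two sources.  For an
  integer~$n_0$, set $k^0 = \lfloor n_0\bar p\rfloor$,
  $l^0 = \lfloor n_0R\bar q\rfloor$ and $n_2 = \lfloor cn_0\rfloor$.
  By~\eqref{eq:lip}, the element $\theta = p^{k^0}q^{-l^0}P^{-n_2}$
  satisfies $v(\theta) \ge (cn_0 - O(1))v(P)$ for all~$v$.  We fix $n_0$ so
  large that $n_2 > 2n_1E$ and that $\theta$ is bounded, which is possible
  by Lemma~\ref{lem:bounded}.

  Let $\xi = (\xi_1,\ldots,\xi_r)$ be the list of the bounded elements
  $p_e$, $q_e$, $P^{n_1}/q_e$ and~$\theta$, divided by an integer so large
  that all the $1-\xi_n$ lie in~$S$.  We write $P(z)$ for the monomial in
  the coordinates attached to the~$p_e$, with a rational coefficient, which
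  expresses $P = \prod_e p_e$.

  Let $m$ be large, and let $k = m\bar p + o(m)$ and $l = mR\bar q + o(m)$
  be integer vectors.  With $m' = \lfloor m/n_0\rfloor$, we have
  \begin{displaymath}
    p^kq^{-l} = \theta^{m'}P^{n_2m'}p^{k-m'k^0}q^{m'l^0-l}.
  \end{displaymath}
  The entries of the last two exponents are at most $m'+o(m)$ in absolute
  value.  We remove the negative powers by means of $1/p_e = (P/p_e)/P$ and
  $1/q_e = (P^{n_1}/q_e)/P^{n_1}$.  This uses at most $n_1Em'+o(m)$ of the
  factors~$P$.  We obtain the following fact.
  \begin{itemize}
  \item[$(*)$] The element $p^kq^{-l}$ is the value at~$\xi$ of a monomial
    of degree $O(m)$ which is divisible by $P(z)^{m'}$ and whose coefficient
    is a positive rational at most $2^{O(m)}$.
  \end{itemize}

  Let $V = V(\xi) \cap [0,1]^r$.  Let $\sigma$ be the sum of the squares of
  generators of~$I(\xi)$, divided by an integer so that $\sigma \le 1$ on
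  the cube.  By the {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR},
  there are $c' > 0$ and an integer $\beta \ge 1$ such that
  \begin{equation} \label{eq:loj}
    \sigma(z) \ge c'\operatorname{dist}(z,V)^\beta
    \qquad\text{for all } z \in [0,1]^r.
  \end{equation}
  We now set
  \begin{displaymath}
    \gamma = (8\beta+8)(2r+3) \qquad\text{and}\qquad K = 20(\gamma+2).
  \end{displaymath}
  Choose $R_1$ strictly between $R$ and~$R^*$, and take the integer~$N$ and
  the schemes of Lemma~\ref{lem:local}.  Let $L$ be a large integer and let
  $m = \lceil NL/R\rceil$.  In what follows, constants may depend on all the
  choices made before~$L$.  A quantity is \emph{negligible} if it is
  $O(L^{-n})$ for every~$n$.

  \paragraph{Step 2: an approximate conversion of types.}
  Fix vertices $i$ of~$\mu$ and $j$ of~$\nu$.  The \emph{type} of a path is
  the vector counting the occurrences of each edge.  Paths with the same
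  origin and type have the same probability and the same end.  Let $a_k$ be
  the number of paths of length~$m$ and type~$k$ from~$i$.  Let $b_l$ be the
  number of paths of length~$NL$ and type~$l$ from~$j$.  We only consider
  types for which these numbers are positive, and there are polynomially
  many in~$L$.  The type~$k$ is \emph{typical} if
  $|k - m\bar p| \le L^{9/10}$, and the type~$l$ is \emph{typical} if
  $|l - NL\bar q| \le L^{9/10}$.

  Run $L$ schemes in succession, each from the vertices reached by the
  previous one, and let $\mathbf{l}$ be the type of the whole output.  Let
  $\mathcal{G}$ be the event that at most $m$ symbols are read and that the
  first $m$ symbols of the source have a typical type.  Under~$\Prob_0$, the
  output has law~$\nu_j$.  By Azuma's inequality and its standard
  consequence for finite Markov chains, the probability that $\mathcal{G}$
  fails or that $\mathbf{l}$ is not typical is at most $\exp(-c''L^{4/5})$
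  for some $c'' > 0$.  Call $l$ \emph{good} if it is typical and
  \begin{displaymath}
    \Prob_0(\mathcal{G}\text{ fails} \mid \mathbf{l} = l) \le \exp(-L^{3/4}).
  \end{displaymath}
  By Markov's inequality, $\mathbf{l}$ is good except with negligible
  probability.

  For good~$l$, let $\kappa(k,l)$ be the probability that $\mathcal{G}$
  holds and $\mathbf{l} = l$, given that the first $m$ symbols have
  type~$k$.  It is the same under all the~$\Prob_u$, because the paths of a
  given type are equally likely.  For other~$l$, let $\kappa(k,l) = 0$.  For
  good~$l$, replace each $p^kq^{-l}$ by the monomial given by~$(*)$ in the
  sum
  \begin{displaymath}
    \sum_k \kappa(k,l)\,\frac{a_kp^k}{b_lq^l}.
  \end{displaymath}
  This defines a polynomial $G_l(z)$ of degree $O(L)$, divisible by
  $P(z)^{m'}$, whose coefficients are non-negative reals with sum at most
  $2^{O(L)}$.  By construction,
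  \begin{displaymath}
    G_l(\tau_u(\xi)) =
    \frac{\Prob_u(\mathcal{G}\text{ and }\mathbf{l} = l)}{\tau_u(b_lq^l)}.
  \end{displaymath}
  We claim that, for large~$L$ and uniformly in the good types~$l$,
  \begin{align}
    G_l(\tau(\xi)) &\le 2
      && \text{for every specialization } \tau, \label{eq:global} \\
    G_l(\tau_u(\xi)) &= 1 + O(L^{-\gamma-1})
      && \text{for } |u| \le L^{-3/10}. \label{eq:flat}
  \end{align}

  If $|u| = O(L^{-1/20})$, Lemma~\ref{lem:local} and the choice of~$K$ give
  \begin{displaymath}
    \frac{\Prob_u(\mathbf{l} = l)}{\tau_u(b_lq^l)}
    = \bigl(1+O(|u|^K)\bigr)^L = 1 + O(L^{-\gamma-1}).
  \end{displaymath}
  By Lemma~\ref{lem:chart}, this proves~\eqref{eq:global} when
  $\Delta(\tau) \le L^{-1/20}$.  All our events depend only on the auxiliary
  choices and on the first $O(L)$ symbols.  Passing from $\Prob_0$
  to~$\Prob_u$ thus changes their probabilities by a factor
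  $\exp(O(L|u|))$.  For $|u| \le L^{-3/10}$, we get
  \begin{displaymath}
    \frac{\Prob_u(\mathcal{G}\text{ fails and }\mathbf{l} = l)}{\tau_u(b_lq^l)}
    \le \exp\bigl(O(L^{7/10}) - L^{3/4}\bigr),
  \end{displaymath}
  which is negligible.  This proves~\eqref{eq:flat}.  Suppose now that
  $\Delta(\tau) > L^{-1/20}$.  For typical $k$ and~$l$, inequality
  \eqref{eq:lip} gives
  \begin{align*}
    \log\frac{\tau(p^kq^{-l})}{p^kq^{-l}}
    & = -mD_\tau(\mu) + NL\,D_\tau(\nu) + O(L^{9/10}\Delta(\tau)) \\
    & \le -(1-R/R^*)\,mD_\tau(\mu) + O(L^{9/10}\Delta(\tau)).
  \end{align*}
  By~\eqref{eq:coercive}, $mD_\tau(\mu)$ is at least a constant times
  $L^{19/20}\Delta(\tau)$.  The right-hand side is therefore negative for
  large~$L$, uniformly in~$\tau$.  Hence
  $G_l(\tau(\xi)) \le G_l(\xi) \le 1$, and the claim is proved.

  \paragraph{Step 3: a polynomial which is small on the whole cube.}
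  The \emph{pilot test} tosses each of $r$ coins $\lceil L^{9/10}\rceil$
  times.  It succeeds if, for each~$n$, the frequency of heads of the $n$-th
  coin is within $L^{-1/3}$ of~$\xi_n$.  Let $\psi(z)$ be its probability of
  success when the coins have biases $z_1,\ldots,z_r$.  Both $\psi$ and
  $1-\psi$ are polynomials of degree $O(L)$ in the $z_n$ and $1-z_n$ with
  non-negative integer coefficients.  By Hoeffding's inequality,
  $1-\psi(\xi)$ is negligible, and so is $\psi(z)$, uniformly over the
  points of the cube with $|z-\xi| \ge 2L^{-1/3}$.

  Estimate~\eqref{eq:flat} holds only along~$V$.  We extend it by Newton's
  method.  Take $g$ as in Lemma~\ref{lem:chart}, and let $J$ be a right
  inverse of the differential of~$g$ at~$\xi$.  The polynomial map
  $z \mapsto z - Jg(z)$ fixes each point of~$V$, and near~$\xi$ we have
  $|g(z-Jg(z))| = O(|g(z)|\,|z-\xi|)$.  Let $\Pi$ be its $K$-th iterate.
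  For $z$ near~$\xi$, we have $|\Pi(z)-\xi| = O(|z-\xi|)$ and
  $|g(\Pi(z))| = O(|z-\xi|^K)$.  Thus $\Pi(z)$ is within $O(|z-\xi|^K)$ of a
  point $\tau_u(\xi)$ with $|u| = O(|z-\xi|)$.  For good~$l$, set
  \begin{displaymath}
    F_l(z) = \psi(z)\,\bigl(1-\sigma(z)\bigr)^{L^{2\beta+2}}\,
             \bigl(1-G_l(\Pi(z))\bigr).
  \end{displaymath}
  This polynomial has degree $O(L^{2\beta+2})$, and
  $F_l(\xi) = \psi(\xi)(1-G_l(\xi))$.  We claim that
  \begin{equation} \label{eq:small}
    \|F_l\| = O(L^{-\gamma-1}).
  \end{equation}
  We use twice the following remark.  Since $G_l$ has degree $O(L)$ and
  non-negative coefficients, multiplying each coordinate of a positive point
  by $1+O(\varepsilon)$, with $\varepsilon \le L^{-2}$, multiplies the value
  of~$G_l$ by $1+O(L\varepsilon)$.  Let $z$ be a point of the cube.

  Suppose first that $|z-\xi| \le 2L^{-1/3}$.  Then $\Pi(z)$ is within
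  $O(L^{-K/3})$ of a point $\tau_u(\xi)$ with $|u| \le L^{-3/10}$.  By
  \eqref{eq:flat} and the remark, $G_l(\Pi(z)) = 1+O(L^{-\gamma-1})$.

  Suppose next that $\operatorname{dist}(z,V) \ge L^{-2}$.
  By~\eqref{eq:loj}, the middle factor of~$F_l(z)$ is at most
  $\exp(-c'L^2)$.  The last factor is at most $2^{O(L)}$ in absolute value,
  so $F_l(z)$ is negligible.

  In the remaining case, $\psi(z)$ is negligible, and it suffices to show
  that $|G_l(\Pi(z))| \le 3$.  There is $\zeta \in V$ within $L^{-2}$
  of~$z$.  Since $\Pi$ fixes~$\zeta$ and is Lipschitz on the cube, $\Pi(z)$
  is within $O(L^{-2})$ of~$\zeta$.  Let $\eta > 0$.  If $P(\zeta) < \eta$,
  then $|G_l(\Pi(z))| \le 2^{O(L)}(2\eta)^{m'}$ for large~$L$, with a
  constant independent of~$\eta$.  We fix $\eta$, independently of~$L$, so
  that this bound is at most~$1$.  By Lemma~\ref{lem:chart}, each point
  $\zeta \in V$ with $P(\zeta) \ge \eta$ has the form $\tau(\xi)$.  These
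  points form a compact set on which all coordinates are positive, hence
  bounded away from~$0$.  For them, \eqref{eq:global} and the remark give
  the bound~$3$.  This proves~\eqref{eq:small}.

  For each fixed~$L$, the norm $\|F_l\|$ depends continuously on $J$ and on
  the~$\kappa(k,l)$.  We replace $J$ by a nearby rational matrix, and each
  positive $\kappa(k,l)$ by a slightly smaller positive rational, and we
  keep the same notation.  The map~$\Pi$ still fixes~$\xi$, so the formula
  for $F_l(\xi)$ still holds.  If the changes are small enough,
  \eqref{eq:small} holds as well, and $1-\sum_{k,l}\kappa(k,l)a_kp^k$
  remains negligible.  Now $F_l$ has rational coefficients.

  \paragraph{Step 4: the remainder.}
  Let $\delta = L^{-\gamma}$ and, for each type~$l$, let
  \begin{displaymath}
    w_l = b_lq^l - (1-\delta)\,\psi(\xi)\sum_k\kappa(k,l)\,a_kp^k.
  \end{displaymath}
  For large~$L$, we have $\delta \le \sum_lw_l \le 2\delta$.  If $l$ is not
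  good, then $w_l = b_lq^l$.  If $l$ is good, then
  \begin{displaymath}
    w_l = b_lq^l\Bigl[(1-\delta)\bigl(1-\psi(\xi)\bigr)
          + \bigl(\delta + (1-\delta)F_l(\xi)\bigr)\Bigr].
  \end{displaymath}
  For large~$L$, estimate~\eqref{eq:small} gives $2^r\|F_l\| < \delta$.  By
  Lemma~\ref{lem:bernstein}, the polynomial $\delta+(1-\delta)F_l$ has
  positive Bernstein coefficients of some order $O(L^{8\beta+8})$.  So each
  $w_l$ is a polynomial of degree $O(L^{8\beta+8})$, with non-negative
  rational coefficients, in the $2r$ elements $\xi_n$ and $1-\xi_n$ of~$S$.
  By Lemma~\ref{lem:poly}, the distribution proportional to~$(w_l)$ can be
  sampled at cost $O(L^\gamma)$.

  \paragraph{Step 5: the procedure.}
  Started at the vertex~$i$, the procedure for~$j$ acts as follows.
  \begin{enumerate}[label=(\alph*),itemsep=0cm]
  \item It reads $m$ symbols.  It stores the type~$k$ of their path and the
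    rank $n \in \{0,\ldots,a_k-1\}$ of this path among those of type~$k$.
  \item It runs the pilot test with coins of biases $\xi_1,\ldots,\xi_r$.
  \item If the test succeeds, it chooses the type~$l$ with probability
    $(1-\delta)\kappa(k,l)$, and it chooses nothing with the remaining
    probability.
  \item If no type has been chosen, it draws~$l$ with probability
    proportional to~$w_l$.
  \item If $n < b_l\lfloor a_k/b_l\rfloor$, it outputs the label of the path
    of type~$l$ whose rank is $n \bmod b_l$.  Otherwise it draws a uniform
    path of type~$l$ and outputs its label.
  \end{enumerate}
  For fixed~$L$, this needs only finite memory.  Line~(d) is used with
  probability $\sum_lw_l$.  The definition of~$w_l$ then shows that the
  type~$l$ is obtained with probability exactly $b_lq^l$.  The type~$k$
  determines the vertex reached after line~(a).  So, given $k$ and~$l$, the
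  rank~$n$ is uniform, and the output is uniform among the paths of
  type~$l$.  The procedure therefore samples exactly the
  distribution~$\nu_j$ on words of length~$NL$.

  We bound its cost with Lemma~\ref{lem:basic}.  Line~(a) costs~$m$,
  line~(b) costs $O(L^{9/10})$ and line~(c) costs $O(\log L)$.  Line~(d)
  contributes $2\delta\cdot O(L^\gamma) = O(1)$.  For line~(e), note that
  with probability tending to~$1$ the types $k$ and~$l$ are typical and
  $a_kp^k \ge 2^{-\sqrt L}$, since there are polynomially many types.  In
  that case,
  \begin{displaymath}
    a_k \ge 2^{mh(\mu)-o(L)}
    \qquad\text{and}\qquad
    b_l \le q^{-l} \le 2^{mRh(\nu)+o(L)}.
  \end{displaymath}
  As $Rh(\nu) < h(\mu)$, the quotient $b_l/a_k$ tends to~$0$ in probability.
  The second case of line~(e), which costs $O(L)$, thus occurs with
  probability~$o(1)$.  The total cost is $m+o(L)$.  By
  Lemma~\ref{lem:transfer}, a deterministic transducer converts $\mu$
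  into~$\nu$ at rate at least $NL/(m+o(L))$, and this tends to~$R$.
\end{proof}

\section{Outlook}

The supremum in Theorem~\ref{thm:main} need not be attained.  By
Proposition~\ref{pro:upper}, it can only be attained if $R^* \in S(\mu)$.
In the setting of Corollary~\ref{cor:shifts}, the Gelfond--Schneider theorem
shows that $h(X)/h(Y)$ is rational or transcendental, so that it is never
attained when it is irrational.  We do not know for which pairs of sources
an optimal transducer exists.

We have made no attempt to limit the number of states.  It would be
interesting to know how this number must grow as the rate approaches~$R^*$,
and whether the answer depends on which of the bounds is the smallest.

The construction relies on the fact that the transducer knows the current
vertex of its source.  This holds for Markov measures and for the Parry
measures of sofic shifts, but not for general hidden Markov measures.  Our
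results do not decide when one such measure can be converted into another.

\begin{thebibliography}{99}

\bibitem{Agafonov}
V.~N. Agafonov.
\newblock Normal sequences and finite automata.
\newblock {\em Soviet Mathematics Doklady}, 9:324--325, 1968.

\bibitem{AlvarezCarton}
N.~\'Alvarez and O.~Carton.
\newblock On normality in shifts of finite type.
\newblock arXiv:1807.07208, 2018.

\bibitem{Blum}
M.~Blum.
\newblock Independent unbiased coin flips from a correlated biased source: a
  finite state Markov chain.
\newblock {\em Combinatorica}, 6:97--108, 1986.

\bibitem{BCR}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\newblock {\em Real Algebraic Geometry}.
\newblock Springer, 1998.

\bibitem{CartonAgafonov}
O.~Carton.
\newblock A direct proof of Agafonov's theorem and an extension to shift of
  finite type.
\newblock arXiv:2005.00255, 2020.

\bibitem{CartonUnamb}
O.~Carton.
\newblock Preservation of normality by unambiguous transducers.
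\newblock arXiv:2006.00891, 2020.

\bibitem{CartonOrduna}
O.~Carton and E.~Orduna.
\newblock Preservation of normality by transducers.
\newblock arXiv:1904.09133, 2019.

\bibitem{Elias}
P.~Elias.
\newblock The efficient construction of an unbiased random sequence.
\newblock {\em Annals of Mathematical Statistics}, 43:865--870, 1972.

\bibitem{FFHT}
M.~U. Farooq, T.~Fritz, E.~Haapasalo, and M.~Tomamichel.
\newblock Matrix majorization in large samples.
\newblock {\em IEEE Transactions on Information Theory}, 70, 2024.

\bibitem{FreidlinWentzell}
M.~I. Freidlin and A.~D. Wentzell.
\newblock {\em Random Perturbations of Dynamical Systems}.
\newblock Springer, 1984.

\bibitem{Fritz}
T.~Fritz.
\newblock Abstract Vergleichsstellens\"atze for preordered semifields and
  semirings~I.
\newblock {\em SIAM Journal on Applied Algebra and Geometry}, 7, 2023.

\bibitem{Fuchs}
L.~Fuchs.
\newblock {\em Partially Ordered Algebraic Systems}.
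\newblock Pergamon Press, 1963.

\bibitem{HanHoshi}
T.~S. Han and M.~Hoshi.
\newblock Interval algorithm for random number generation.
\newblock {\em IEEE Transactions on Information Theory}, 43:599--611, 1997.

\bibitem{KeaneOBrien}
M.~S. Keane and G.~L. O'Brien.
\newblock A Bernoulli factory.
\newblock {\em ACM Transactions on Modeling and Computer Simulation},
  4:213--219, 1994.

\bibitem{KnuthYao}
D.~E. Knuth and A.~C. Yao.
\newblock The complexity of nonuniform random number generation.
\newblock In {\em Algorithms and Complexity: New Directions and Recent
  Results}, pages 357--428. Academic Press, 1976.

\bibitem{KozenSoloviev}
D.~Kozen and M.~Soloviev.
\newblock Coalgebraic tools for randomness-conserving protocols.
\newblock {\em Journal of Logical and Algebraic Methods in Programming},
  125, 2022.

\bibitem{LeCam}
L.~Le~Cam.
\newblock {\em Asymptotic Methods in Statistical Decision Theory}.
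\newblock Springer, 1986.

\bibitem{LindMarcus}
D.~Lind and B.~Marcus.
\newblock {\em An Introduction to Symbolic Dynamics and Coding}.
\newblock Cambridge University Press, 1995.

\bibitem{Mendo}
L.~Mendo.
\newblock An asymptotically optimal Bernoulli factory for certain functions
  that can be expressed as power series.
\newblock {\em Stochastic Processes and their Applications}, 129, 2019.

\bibitem{Morina}
G.~Morina, K.~{\L}atuszy\'nski, P.~Nayar, and A.~Wendland.
\newblock From the Bernoulli factory to a dice enterprise via perfect
  sampling of Markov chains.
\newblock {\em Annals of Applied Probability}, 32, 2022.

\bibitem{MosselPeres}
E.~Mossel and Y.~Peres.
\newblock New coins from old: computing with unknown bias.
\newblock {\em Combinatorica}, 25:707--724, 2005.

\bibitem{MPST}
X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz.
\newblock From Blackwell dominance in large samples to R\'enyi divergences
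  and back again.
\newblock {\em Econometrica}, 89:475--506, 2021.

\bibitem{NacuPeres}
\c{S}.~Nacu and Y.~Peres.
\newblock Fast simulation of new coins from old.
\newblock {\em Annals of Applied Probability}, 15:93--115, 2005.

\bibitem{PerrinPin}
D.~Perrin and J.-\'E. Pin.
\newblock {\em Infinite Words}.
\newblock Elsevier, 2004.

\bibitem{SchnorrStimm}
C.~P. Schnorr and H.~Stimm.
\newblock Endliche Automaten und Zufallsfolgen.
\newblock {\em Acta Informatica}, 1:345--359, 1972.

\bibitem{vonNeumann}
J.~von Neumann.
\newblock Various techniques used in connection with random digits.
\newblock {\em National Bureau of Standards Applied Mathematics Series},
  12:36--38, 1951.

\bibitem{Wald}
A.~Wald.
\newblock {\em Sequential Analysis}.
\newblock Wiley, 1947.

\end{thebibliography}

\end{document}
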